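# Likelihood Divergence of Contrastive Divergence Training for Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD-$k$) is the classical algorithm for training restricted Boltzmann machines (RBMs). Experiments going back to 2010 show that it can make the training likelihood fall steadily. We prove that this fall can be permanent and unbounded, for every chain length $k$, and we determine its rate. Once the hidden representation of the data stabilizes, CD moves toward the maximum-margin decoder of that representation. In training time $T$, the reconstruction error then decays as $T^{-1+o(1)}$, while the log-likelihood is $-(\Gamma+o(1))\log T$ for an explicit $\Gamma$. We derive three consequences. First, an RBM with three visible units and one hidden unit almost surely fails to learn the training set $\{000,111\}$, from every initialization. Second, for almost every training set of fixed size in high dimension, CD takes an open set of nearly perfect models to log-likelihood $-\infty$, even if $k$ grows polynomially with time. Third, for explicit two-example training sets, the same divergence occurs from small random initialization, even when $k$ is superpolynomial in the dimension. To our knowledge, this is the first proof of likelihood divergence for CD training of RBMs.

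## 1 Introduction

Restricted Boltzmann machines (Smolensky, 1986) are among the basic energy-based models with latent variables. Their likelihood gradient contains an expectation under the model, which is intractable in general. Contrastive divergence (Hinton, 2002) replaces it by the outcome of $k$ Gibbs steps started at a training example. This made RBMs practical, and it remains a template for training energy-based models.

The replacement has a well-documented cost. Fischer and Igel (2010), Schulz et al. (2010) and Desjardins et al. (2010) computed the exact likelihood of small RBMs during training. They found that it often rises at first and then keeps falling. The usual explanation is that large weights slow down the Gibbs chain, which increases the bias of the update.

This explanation says that the update may be wrong, but it does not say where the updates lead. A biased algorithm could settle at a mediocre model, or recover later. Existing convergence theorems (Jiang et al., 2018; Glaser et al., 2024) do not decide the matter, because they assume compact parameter sets and uniform mixing. We therefore ask:

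<p align="center"><em>Can CD-k drive the training log-likelihood of an RBM to −∞, and if so, by what mechanism and at what rate?</em></p>

We answer this question for the standard binary RBM and the unmodified update, defined in Section 1.3. In all our examples the RBM can fit the data arbitrarily well. Our results are the following.

- We identify the implicit bias of CD. If the hidden units make summably few errors relative to a fixed code, the parameters grow logarithmically along the maximum-margin decoder of that code (Theorem 2.1). A finite, checkable condition makes this regime self-sustaining (Theorem 2.2).

- We give an RBM with seven parameters on which CD-$k$ attains the optimal likelihood with probability zero, for every $k$ and every initialization (Theorem 3.1).

- For random training sets, we show that CD destroys nearly perfect models. With six or more examples, the probability of the entire training set tends to zero while the reconstruction error vanishes (Theorem 3.2).

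- We follow the whole trajectory from small Gaussian initialization for two complementary examples $x,y$, where $y$ has slightly more ones. The log-likelihood tends to $-\infty$ like $-\frac12(|y|-|x|)\log T$ (Theorem 3.3). The divergence occurs in the noiseless continuous-time dynamics, so neither sampling noise nor large steps cause it.

### 1.1 Related Works

**Convergence of Contrastive Divergence.** MacKay (2001) and Carreira-Perpiñán and Hinton (2005) showed that fixed points of CD can differ from those of maximum likelihood. Yuille (2004) gave sufficient conditions for convergence. Bengio and Delalleau (2009) and Fischer and Igel (2011) bounded the bias of a single update, and the former also related CD to reconstruction error. Sutskever and Tieleman (2010) proved that the CD-1 update is not a gradient, and made it cycle by adding a specially constructed regularizer. Jiang et al. (2018) and Glaser et al. (2024) proved consistency and rates for fully observed exponential families. None of these results gives a trajectory whose log-likelihood tends to $-\infty$.

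**Degradation of the Likelihood.** Manukian et al. (2020) and Dabelow and Ueda (2022) studied spurious modes and late-stage degradation numerically. Süleymanoğlu (2026) related growing fields to freezing of the Gibbs chain and gave conditions under which the parameters drift linearly. In our regime the mean update vanishes, and the parameters grow only logarithmically. Local training criteria are also known to be insensitive to the weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023). We show that CD actively drives these weights apart, and we compute how fast.

**Implicit Bias.** Soudry et al. (2018) proved that gradient descent on separable logistic regression follows the maximum-margin direction, and Nacson et al. (2019) treated stochastic gradients. We use their potential, the squared distance to a logarithmically moving point. D'Amico et al. (2025) used this bias to explain associative memory in fully visible models trained by pseudo-likelihood. They left hidden units to future work.

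### 1.2 Key Challenges

**No objective function.** CD has no loss that must decrease. We compare it with logistic regression on a fixed hidden code. The comparison is accurate only while the Gibbs chain preserves that code, and the chain depends on the weights being trained. We must control both for infinite time.

**Leaving a small initialization.** At the start there is no code and the chain mixes rapidly. With $n$ visible units, at a small time $t$ the signal that keeps a chain in its mode has size $nt^2$. The input to a hidden unit could have an offset as large as $nt$. We need to show that the dynamics removes this offset, without computing the law of the $k$-step chain.

### 1.3 Preliminaries

**RBM Background.** Let $v\in\{0,1\}^n$ and $h\in\{0,1\}^m$. The RBM with parameter $\theta=(b,c,W)$ is

$$\pi_\theta(v,h)\propto e^{\langle\theta,\phi(v,h)\rangle},\qquad \phi(v,h)=(v,h,vh^\top).$$

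We write $\pi_\theta(v)$ for the visible marginal and $|v|$ for the number of ones in $v$. Let $\sigma$ be the logistic function, $\tilde h=(1,h)$, and $u_i=(b_i,W_{i1},\dots,W_{im})$, which we call row $i$. Given one layer, the units of the other are independent, with

$$\Pr(v_i=1\mid h)=\sigma(u_i\cdot\tilde h),\qquad \Pr(h_j=1\mid v)=s_j(v):=\sigma(\ell_j(v)),\qquad \ell_j(v)=c_j+\sum_iW_{ij}v_i .$$

For distinct training examples $x^1,\dots,x^N$, the log-likelihood is $\mathcal L(\theta)=\frac1N\sum_a\log\pi_\theta(x^a)\le-\log N$.

**Our Setting.** CD-$k$ draws $v^0$ uniformly from the training set, runs the Gibbs chain $v^0\to h^0\to v^1\to\dots\to v^k$, and forms

$$G=\phi(v^0,s(v^0))-\phi(v^k,s(v^k)),\qquad F_k(\theta)=\mathbb E\,G .$$

The update is $\theta_{t+1}=\theta_t+\eta_tG_t$. Here $G_t$ is the average of any number of independent copies of $G$ at $\theta_t$, or its expectation. The step sizes are deterministic, with

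$$0<\eta_t\le1,\qquad T_t:=\sum_{s<t}\eta_s\to\infty .$$

This covers constant and decreasing steps. Where indicated, the chain length follows a deterministic schedule $k_t$. The *CD-$k$ flow* is $\dot\theta=F_k(\theta)$, and the *reconstruction error* is $\Pr(v^1\ne v^0)$.

## 2 Warm Up: The Implicit Bias of CD under a Fixed Code

A *code* $g$ assigns a hidden vector $g^a$ to each example $x^a$. Define vectors $z_{ai}$ in parameter space by

$$\langle\theta,z_{ai}\rangle=(2x^a_i-1)\,u_i\cdot\tilde g^a .$$

This is the margin with which $g^a$ reproduces bit $i$ of $x^a$. We call $g$ *decodable* if some $\theta$ makes all margins at least $1$. The *maximum-margin decoder* $\bar\theta=(\bar b,0,\bar W)$ is the shortest such $\theta$. Put

$$M(v)=\max_h\langle\bar\theta,\phi(v,h)\rangle,\qquad M^*=\max_vM(v),\qquad \Gamma=M^*-\frac1N\sum_aM(x^a).$$

The *leak* measures how often the chain loses the code:

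$$\varepsilon(\theta)=\max_a\Big[\Pr(h\ne g^a\mid x^a)+\sum_v\Pr(v\mid g^a)\Pr(h\ne g^a\mid v)\Big].$$

**Theorem 2.1.** *Let $g$ be decodable. Almost surely on the event $\sum_t\eta_tk_t\,\varepsilon(\theta_t)<\infty$, we have, for every $v$,*

$$\frac{\theta_t}{\log T_t}\to\bar\theta,\qquad \pi_{\theta_t}(v)=T_t^{\,M(v)-M^*+o(1)},\qquad \frac{\mathcal L(\theta_t)}{\log T_t}\to-\Gamma. \tag{1}$$

To see why $\Gamma$ can be positive, suppose that all margins of $\bar\theta$ equal $1$ and that $g^a$ attains the maximum in $M(x^a)$. Then $M(x^a)=|x^a|$, so example $x^a$ receives unnormalized weight $T_t^{|x^a|+o(1)}$. Any difference in the number of ones makes the likelihood diverge. The hidden biases could compensate, but their mean update is controlled by the leak.

**Proof Sketch.** Up to the leak, the CD update is a stochastic gradient of the logistic loss of the margins. Its variance is of the order of the reconstruction error. Hence $\|\theta_t-\bar\theta\log T_t\|^2$ has expected increments at most $O(\eta_t/T_t)$, apart from leak terms. Appendix B gives the details. ∎

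We next give a condition under which the leak is summable. Identify $\gamma\in\mathbb R^m$ with the parameter $(0,\gamma,0)$. A decodable code is *$(\gamma,\kappa)$-stable* if, for all $a,j,v$ and all $\lambda\in[0,1]$,

$$\operatorname{dist}(v,x^a)+\Big[(2g^a_j-1)\Big(\lambda\gamma_j+\sum_i\bar W_{ij}v_i\Big)\Big]_+\ge\kappa, \tag{2}$$

where $\operatorname{dist}$ is the Hamming distance.

**Theorem 2.2.** *Let $g$ be $(\gamma,\kappa)$-stable, and let $k_t\le K(1+T_t)^\beta$ with $0\le\beta<\kappa-1$. There are constants $C,\tau_*$, independent of the step sizes and batch sizes, with the following property. If $\tau_0\ge\tau_*$ and*

$$\|\theta_0-(\bar\theta+\gamma)\log\tau_0\|\le\sqrt{\log\tau_0},$$

*then with probability at least $1-C/\sqrt{\log\tau_0}$, the limits (1) hold and the reconstruction error is $T_t^{-1+o(1)}$.*

**Proof Sketch.** Near the predicted trajectory, (2) makes the leak at most $(\tau_0+T_t)^{-\kappa+o(1)}$. A maximal inequality for the same potential keeps the iterates near that trajectory forever. The proof is also in Appendix B. ∎

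## 3 Divergence of the Likelihood

### 3.1 Warm-Up: Three Bits That No Initialization Can Learn

Two examples $x,y$ are *complementary* if they differ in every coordinate. An RBM with one hidden unit is a mixture of two product measures, so on such a training set $\sup\mathcal L=-\log2$.

**Theorem 3.1.** *Let $n\ge3$ and $m=1$, and let the training set consist of complementary $x,y$ with $|x|\ne|y|$. There is $\eta_*=\eta_*(n)>0$ such that, for every $k$, every $\theta_0$ and all step sizes $\eta_t\le\eta_*$,*

$$\Pr\big(\mathcal L(\theta_t)\to-\log2\big)=0 .$$

**Proof Sketch.** Near the optimum, the leak is of smaller order than the reconstruction error. If the iterates stayed there, it would be summable. Theorem 2.1 would then unbalance the two modes, a contradiction. See Appendix C.1. ∎

### 3.2 Nearly Perfect Models of Random Training Sets Collapse

**Theorem 3.2.** *Fix $N\ge2$ and $m=N$, and draw $x^1,\dots,x^N$ independently and uniformly from $\{0,1\}^n$. With probability tending to one as $n\to\infty$, the training set has the following property.*

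*For all $\zeta>0$ and $K\ge1$, there is a nonempty open set of parameters on which $\mathcal L\ge-\log N-\zeta$. From any point of this set, CD with any chain lengths $k_t\le K(1+T_t)^{n/(20N)}$ satisfies, with probability at least $1-\zeta$:*

1. *$\mathcal L(\theta_t)/\log T_t\to-\Gamma<0$;*
2. *the reconstruction error is $T_t^{-1+o(1)}$;*
3. *if $N\ge6$, then $\sum_a\pi_{\theta_t}(x^a)\le T_t^{-n/30}$ for all large $t$.*

Thus a model can begin with almost all its mass on the training set and end with almost none, while its reconstruction error tends to zero. Lengthening the chains polynomially does not prevent this.

**Proof Sketch.** We use the one-hot code, whose maximum-margin decoder has a closed form. Suitable hidden biases make the training examples the only ground states. These biases hardly move, while the weights keep growing and eventually overwhelm them. For $N\ge6$, states with three active hidden units then outweigh every training example. See Appendix C.2. ∎

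### 3.3 Small Random Initialization Leads to Divergence

The preceding theorem starts from a trained model. Our last result shows that CD reaches the divergent regime by itself.

**Theorem 3.3.** *For each $m\ge2$ there are $\delta_0,C>0$ such that the following holds. Let the training set consist of complementary $x,y$ with $|y|-|x|=\delta n$, where $0<\delta\le\delta_0$. Let $1\le k\le\exp(n^{1/3})$. Initialize $b=0$, $c=0$ and $W_{ij}\sim\mathcal N(0,n^{-2})$ independently. With probability at least $1-2^{1-m}-o(1)$ as $n\to\infty$, the initialization has both of the following properties.*

1. *The CD-$k$ flow satisfies $\pi_{\theta(t)}(y)\to1$ and*
$$\Big|\mathcal L(\theta(t))+\frac{\delta n}{2}\log(2+t)\Big|\le Cn\qquad\text{for all }t\ge0 .$$
2. *For every $\zeta>0$ there is $\eta_*>0$ such that CD-$k$ with $\eta_t\le\eta_*$ and any batch sizes satisfies, with probability at least $1-\zeta$, that $\mathcal L(\theta_t)/\log T_t\to-\delta n/2$ and the reconstruction error is $T_t^{-1+o(1)}$.*

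The exact likelihood gradient flow never decreases $\mathcal L$. In contrast, the CD flow becomes permanently worse than the uniform distribution after time $e^{O(1/\delta)}$. For fixed $\delta$, this time does not grow with $n$ or $k$.

**Proof Sketch.** The analysis has three stages, carried out in Appendix C.3.

**Stage 1.** Within time $(\log n)^2/n$, each hidden unit becomes a detector for $x$ or for $y$, according to an initial random sign. Both kinds occur with probability $1-2^{1-m}$.

**Stage 2.** We control the offsets of the hidden inputs. If two units have opposite offsets, the update does not appreciably increase their difference. If all offsets favor one example, the chain started at that example keeps its code, and the offsets cannot grow appreciably. Grönwall's inequality then keeps them small up to a constant time.

**Stage 3.** From then on the leak is $(2+t)^{-\Omega(n)}$. Up to sign, all rows follow a single convex gradient flow, whose asymptotics we compute directly. ∎

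## 4 Conclusion

We proved that CD-$k$ can send the training log-likelihood of an RBM to $-\infty$, for every $k$ and from small random initialization. The cause is an implicit bias: CD keeps enlarging the margins that reconstruct individual bits, long after its chains have stopped comparing different modes.

Our analysis from small initialization covers two-example training sets, and its step-size threshold is not quantified. For random training sets we proved divergence from an open set of good models. Whether small initialization reaches a divergent regime on such data remains open. It would also be useful to determine how weight decay and centering of the units change the picture.

## References

- Y. Bengio and O. Delalleau. Justifying and generalizing contrastive divergence. *Neural Computation*, 2009.
- M. Á. Carreira-Perpiñán and G. E. Hinton. On contrastive divergence learning. *AISTATS*, 2005.
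- L. Dabelow and M. Ueda. Three learning stages and accuracy–efficiency tradeoff of restricted Boltzmann machines. *Nature Communications*, 2022.
- F. D'Amico, D. Bocchi, L. M. Del Bono, S. Rossi and M. Negri. Pseudo-likelihood produces associative memories able to generalize, even for asymmetric couplings. arXiv:2507.05147, 2025.
- G. Desjardins, A. Courville, Y. Bengio, P. Vincent and O. Delalleau. Tempered Markov chain Monte Carlo for training of restricted Boltzmann machines. *AISTATS*, 2010.
- A. Fischer and C. Igel. Empirical analysis of the divergence of Gibbs sampling based learning algorithms for restricted Boltzmann machines. *ICANN*, 2010.
- A. Fischer and C. Igel. Bounding the bias of contrastive divergence learning. *Neural Computation*, 2011.
- P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
- G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
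- B. Jiang, T.-Y. Wu, Y. Jin and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, 2018.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.
- D. J. C. MacKay. Failures of the one-step learning algorithm. Technical note, 2001.
- H. Manukian, Y. R. Pei, S. R. B. Bearden and M. Di Ventra. Mode-assisted unsupervised learning of restricted Boltzmann machines. arXiv:2001.05559, 2020.
- M. S. Nacson, N. Srebro and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- H. Schulz, A. Müller and S. Behnke. Investigating convergence of restricted Boltzmann machine learning. *NIPS Workshop on Deep Learning and Unsupervised Feature Learning*, 2010.
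- P. Smolensky. Information processing in dynamical systems: Foundations of harmony theory. In *Parallel Distributed Processing*, 1986.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- G. C. Süleymanoğlu. Thermodynamic regulation of finite-time Gibbs training in energy-based models: A restricted Boltzmann machine study. arXiv:2603.02525, 2026.
- I. Sutskever and T. Tieleman. On the convergence properties of contrastive divergence. *AISTATS*, 2010.
- L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.
- A. L. Yuille. The convergence of contrastive divergences. *NIPS*, 2004.

## A Additional Preliminaries

We write $\mathbb E_t$ for expectation given the history up to $\theta_t$. Besides Hoeffding's and Grönwall's inequalities, we use three standard facts.

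**Lemma A.1** (Robbins and Siegmund, 1971). *Let $X_t,a_t,a'_t\ge0$ be adapted, with $\mathbb E_tX_{t+1}\le(1+a_t)X_t+a'_t$. Then $X_t$ has a finite limit almost surely on the event $\sum_t(a_t+a_t')<\infty$.*

**Lemma A.2** (Ville's inequality). *A nonnegative supermartingale satisfies $\Pr(\sup_tX_t\ge1)\le\mathbb EX_0$.*

**Lemma A.3** (Chernoff bound). *Suppose $n$ independent events each have probability at most $p<q$. Then at least $qn$ of them occur with probability at most $e^{-n\,\mathrm{kl}(q\|p)}$, where $\mathrm{kl}$ is the binary relative entropy.*

## B Proofs for Section 2

In this appendix, constants may depend on the training set and the code. Define

$$D(\theta)=\frac1N\sum_{a,i}\log\big(1+e^{-\langle\theta,z_{ai}\rangle}\big),\qquad S(\theta)=\sum_{a,i}\sigma(-\langle\theta,z_{ai}\rangle).$$

**Lemma B.1.** *We have $\|F_k+\nabla D\|_\infty\le2k\varepsilon$ and $\mathbb E\|G\|^2\le C(S+k\varepsilon)$.*

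*Proof.* Extend the chain by drawing $h^k$ given $v^k$. Then $F_k=\mathbb E[\phi(v^0,h^0)-\phi(v^k,h^k)]$. Condition on $v^0=x^a$. The event $h^0=\dots=h^k=g^a$ fails with probability at most $k\varepsilon$.

Let $\hat v=v^k$ if $h^{k-1}=g^a$, and otherwise let $\hat v$ be a fresh sample from $\Pr(\cdot\mid g^a)$. Then $\hat v$ has law $\Pr(\cdot\mid g^a)$, so

$$\mathbb E[\phi(x^a,g^a)-\phi(\hat v,g^a)]=\sum_i\sigma(-\langle\theta,z_{ai}\rangle)\,z_{ai}.$$

The two differences of $\phi$ agree on the event above, and both have entries in $[-1,1]$. Averaging over $a$ proves the first bound.

For the second, $G$ is bounded and vanishes unless $v^k\ne v^0$. This has probability at most $k\varepsilon+S$. ∎

By Jensen's inequality, the second bound also holds for $G_t$.

**Lemma B.2.** *Let $g$ be decodable. There are $C$ and $\tau_*\ge3$ such that the following holds. Let $\tau_0\ge\tau_*$, $\tau_t=\tau_0+T_t$, and $r_t=\theta_t-\gamma\log\tau_0-\bar\theta\log\tau_t$ for any $\gamma\in\mathbb R^m$. Then*

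$$\mathbb E_t\|r_{t+1}\|^2\le\|r_t\|^2+\frac{C\eta_t}{\tau_t}+C\eta_tk_t\,\varepsilon(\theta_t)(1+\|r_t\|).$$

*Proof.* By the KKT conditions, $\bar\theta=\sum\alpha_{ai}z_{ai}$ with $\alpha_{ai}\ge0$, and $\alpha_{ai}>0$ only if $\langle\bar\theta,z_{ai}\rangle=1$. Drop the index $t$, and write $\log(1+\eta/\tau)=\lambda\eta/\tau$ with $\lambda\in[0,1]$. Then $r_{t+1}=r+\eta(G_t-\lambda\bar\theta/\tau)$.

Expand the square, using Lemma B.1 and $\eta\le1$. For a constant $C_0>0$ this gives

$$\mathbb E_t\|r_{t+1}\|^2-\|r\|^2\le\frac{2\eta}{\tau}\sum_{a,i}Q_{ai}+\frac{C\eta}{\tau}+C\eta k\varepsilon(1+\|r\|),$$

where, suppressing the indices $a,i$,

$$Q=(\rho+C_0)w-\lambda\alpha\rho,\qquad\rho=\langle r,z\rangle,\qquad w=\frac{\tau}{N}\sigma(-\langle\theta,z\rangle).$$

It suffices to bound $Q$ from above. Since $\langle\gamma,z\rangle=0$, we have $\langle\theta,z\rangle\ge\log\tau+\rho$. Hence $w\le e^{-\rho}$ and $(\rho+C_0)w\le e^{C_0}$. This settles the case $\alpha=0$.

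If $\alpha>0$, then $w=1/(N(\tau^{-1}+e^\rho))$. Choose $\rho_*\ge2C_0$ and $\tau_*$ so that $w\ge2\alpha$ whenever $\rho\le-\rho_*$ and $\tau\ge\tau_*$. For $\rho\le-\rho_*$ we get $Q\le\rho w/2-\alpha\rho\le0$. For $\rho>-\rho_*$ we get $Q\le e^{C_0}+\alpha\rho_*$. ∎

For both theorems, put

$$X_t=\frac{\|r_t\|^2}{(\log\tau_t)^{3/2}},\qquad e_t=\frac{\eta_t}{\tau_t(\log\tau_t)^{3/2}}.$$

Comparison with an integral gives $\sum_te_t\le C/\sqrt{\log\tau_0}$.

*Proof of Theorem 2.1.* Take $\gamma=0$ and $\tau_0=\tau_*$. With $a_t=C\eta_tk_t\varepsilon(\theta_t)$, Lemma B.2 gives

$$\mathbb E_tX_{t+1}\le(1+a_t)X_t+2a_t+Ce_t .$$

By Lemma A.1, $X_t$ is almost surely bounded on the stated event. Thus $\theta_t/\log T_t\to\bar\theta$. The other two limits follow from

$$\log\pi_\theta(v)=\max_h\langle\theta,\phi(v,h)\rangle-\max_{v',h}\langle\theta,\phi(v',h)\rangle+O(n+m). \tag{3}$$

∎

*Proof of Theorem 2.2.* Constants may now also depend on $\gamma,\kappa,K,\beta$. As long as $X_t\le1$,

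$$\theta_t=(\bar\theta+\lambda_t\gamma)\log\tau_t+O\big((\log\tau_t)^{3/4}\big),\qquad\lambda_t=\frac{\log\tau_0}{\log\tau_t}\in[0,1].$$

Hence $\Pr(v\mid g^a)\le\tau_t^{-\operatorname{dist}(v,x^a)+o(1)}$, where $o(1)$ is uniform as $\tau_t\to\infty$. By $\sigma(-u)\le e^{-[u]_+}$ and (2), every term of the leak is at most $\tau_t^{-\kappa+o(1)}$. The first term is covered by taking $v=x^a$ in (2).

Since $\kappa-\beta>1$, we can enlarge $\tau_*$ so that $k_t\varepsilon(\theta_t)(1+\|r_t\|)\le1/\tau_t$ whenever $X_t\le1$. Lemma B.2 then gives $\mathbb E_tX_{t+1}\le X_t+Ce_t$.

Therefore $X_t+C\sum_{s\ge t}e_s$, stopped when $X_t$ first exceeds $1$, is a nonnegative supermartingale. Its initial value is $O(1/\sqrt{\log\tau_0})$. By Lemma A.2, $X_t\le1$ for all $t$ with the claimed probability. On this event, (1) follows from (3).

The reconstruction error is at most $\varepsilon+S$ and at least $\frac{1-\varepsilon}{N}\max_{a,i}\sigma(-\langle\theta_t,z_{ai}\rangle)$. The smallest margin of $\bar\theta$ is exactly $1$, so both bounds are $T_t^{-1+o(1)}$. ∎

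## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Write $\pi_\theta=(1-q)P_0+qP_1$, where $P_h=\Pr(\cdot\mid h)$ is a product measure. There are two codes with $g^x\ne g^y$. For each of them, let

$$\mathcal R_g=\{\theta:S(\theta)\le\epsilon_0,\ 1/3\le q\le2/3\},$$

with a small $\epsilon_0=\epsilon_0(n,k)$.

Suppose $\mathcal L(\theta_t)\to-\log2$. Then every limit point of $(q,P_0,P_1)$ represents the uniform law on $\{x,y\}$. A product measure supported in $\{x,y\}$ is a point mass. So every limit point has $q=1/2$, and its components are the point masses at $x$ and $y$.

It follows that $\theta_t$ eventually lies in the union of the two regions. For small $\epsilon_0$ they are more than one step apart, because $b_1$ is large with opposite signs in them. It therefore suffices to show, for each $g$ and $t_0$, that the event

$$\mathcal A=\{\theta_t\in\mathcal R_g\text{ for all }t\ge t_0\}$$

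has probability zero. Rename the examples so that $g^x=0$ and $g^y=1$.

In $\mathcal R_g$ we have $\Pr(h=1\mid v)\le\min\{1,2P_1(v)/P_0(v)\}$. Therefore

$$\Pr(h=1\mid x)\le4S^n,\qquad\sum_vP_0(v)\Pr(h=1\mid v)\le2\sum_v\sqrt{P_0(v)P_1(v)}\le2(2\sqrt S)^n .$$

The same bounds hold for $y$. Since $n\ge3$, this gives $\varepsilon\le CS^{3/2}$.

The $2n$ vectors $z_{ai}$ are linearly independent, so $D$, $S$ and $\|\nabla D\|$ are comparable in $\mathcal R_g$. Along one step the Hessian of $D$ has norm $O(S)$, because $\sigma(u+u')\le e^{|u'|}\sigma(u)$. Taylor's theorem and Lemma B.1 give, for $\theta_t\in\mathcal R_g$,

$$\mathbb E_tD(\theta_{t+1})\le D-\eta_t\|\nabla D\|^2+C\eta_tkS^{5/2}+C\eta_t^2S(S+kS^{3/2})\le D-\eta_tD^2/C',$$

provided $k\sqrt{\epsilon_0}$ and $\eta_*$ are small in terms of $n$. By concavity,

$$\mathbb E_t\sqrt{D(\theta_{t+1})}\le\sqrt D-\eta_tD^{3/2}/(2C').$$

Sum from $t_0$ until the first exit from $\mathcal R_g$ and take expectations. This shows that $\sum_t\eta_tD(\theta_t)^{3/2}<\infty$ almost surely on $\mathcal A$. Hence the leak is summable and Theorem 2.1 applies.

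The maximum-margin decoder has $(\bar b_i,\bar W_i)=(-1,2)$ when $y_i=1$, and $(1,-2)$ when $x_i=1$. Thus, almost surely on $\mathcal A$,

$$\log\frac q{1-q}=c+\sum_i\log\frac{1+e^{b_i+W_i}}{1+e^{b_i}}=(|y|-|x|+o(1))\log T_t .$$

This is unbounded, which contradicts $1/3\le q\le2/3$. ∎

### C.2 Proof of Theorem 3.2

Let $g^a$ be the $a$th standard basis vector. Put $\xi_i^a=2x_i^a-1$ and

$$\bar b_i=\frac1{N+1}\sum_a\xi_i^a,\qquad\bar W_{ia}=\xi_i^a-\bar b_i,\qquad\gamma_a=\frac n4-|x^a| .$$

All margins of this decoder equal $1$. Since $\sum_a\bar W_{ia}=\bar b_i$, it equals $\sum\alpha_{ai}z_{ai}$ with $\alpha_{ai}=1-\xi_i^a\bar b_i>0$. By the KKT conditions it is $\bar\theta$.

We now apply the law of large numbers over $i$ to finitely many averages. All estimates below hold together with probability tending to one. So does the distinctness of the examples.

**Stability.** We have $\gamma_j/n\to-1/4$ and

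$$\frac1n\sum_i\bar W_{ij}x_i^a\to\frac12\Big(\mathbf 1_{j=a}-\frac1{N+1}\Big).$$

So at $v=x^a$, the signed input in (2) is at least $n/(5(N+1))$ for every $j$ and $\lambda$. Flipping one bit changes it by at most $2$. Hence (2) holds with $\kappa=n/(10(N+1))$. For large $n$ this exceeds $1+n/(20N)$.

**The initial model is nearly perfect.** For a hidden state $h$ with $p$ ones,

$$\max_v\langle\bar\theta+\gamma,\phi(v,h)\rangle=\sum_i[Y_i]_++\gamma\cdot h,\qquad Y_i=\sum_{a:h_a=1}\xi_i^a-(p-1)\bar b_i .$$

For $h=g^a$ this maximum is exactly $n/4$, and it is attained only at $v=x^a$. In general $Y_i$ is symmetric, so $\mathbb E[Y_i]_+\le\frac12(\mathbb EY_i^2)^{1/2}$, and

$$\mathbb EY_i^2=p-\frac{2p(p-1)}{N+1}+\frac{(p-1)^2N}{(N+1)^2}.$$

This is at most $2/9$ for $p=0$, and at most $p$ for $p\ge2$. The corresponding maxima are at most $(\sqrt2/6+o(1))n$ and $(\sqrt p/2-p/4+o(1))n$. Both are strictly below $n/4$.

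Thus the states $(x^a,g^a)$ are exactly the maximizers, and $\mathcal L((\bar\theta+\gamma)\log\tau_0)\to-\log N$ as $\tau_0\to\infty$. Choose $\tau_0$ large and take a small neighborhood of this parameter. Theorem 2.2 applies throughout that neighborhood with failure probability at most $\zeta$.

**The limit.** Stability with $\lambda=0$ shows that $g^a$ attains the maximum in $M(x^a)$, so $M(x^a)=|x^a|$. With probability tending to one, $|x^1|\ne|x^2|$, and then $\Gamma>0$. This proves the first two claims.

For the third, take $p=3$. Condition on the three selected signs and apply Jensen's inequality. For $N\ge6$,

$$\mathbb E[Y_i]_+\ge\frac{N-1}{N+1}\,\mathbb E[\xi_i^1+\xi_i^2+\xi_i^3]_+=\frac34\cdot\frac{N-1}{N+1}\ge\frac12+\frac1{28}.$$

Hence $M^*-M(x^a)\ge n/29$ for every $a$, and (1) proves the claim. ∎

### C.3 Proof of Theorem 3.3

We choose a small constant $t_0$, then a small $\delta_0$, and then take $n$ large. Implicit constants in Stages 1 and 2 depend only on $m$. In Stage 3 they may also depend on $t_0$, which itself depends only on $m$.

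Let $A$ and $B$ be the supports of $x$ and $y$, so $|A|=(1-\delta)n/2$ and $|B|=(1+\delta)n/2$. Put $\xi_i=-1$ on $A$ and $\xi_i=1$ on $B$. Define

$$\Delta_j=\frac{\ell_j(y)-\ell_j(x)}2,\qquad\mu_j=\frac{\ell_j(y)+\ell_j(x)}2,\qquad\chi_j=\operatorname{sign}\Delta_j(0).$$

Initially $\Delta_j$ and $\mu_j$ have law $\mathcal N(0,1/(4n))$, independently over $j$. So with probability $1-2^{1-m}-o(1)$, both signs occur among the $\chi_j$, and for all $i,j$,

$$|W_{ij}(0)|\le\frac{\log n}n,\qquad|\Delta_j(0)|\ge n^{-2/3},\qquad|\mu_j(0)|\le n^{-1/3}.$$

Fix such an initialization. Define the code by $g^y_j=(1+\chi_j)/2$ and $g^x_j=1-g^y_j$.

**Basic estimates.** The entries of $F_k$ lie in $[-1,1]$. Hence $|c_j|\le t$ and $R:=\max_i\|u_i\|=O(t+\log n/n)$. For $i\in A$,

$$\dot b_i=\tfrac12-\mathbb Ev_i^k,\qquad\dot W_{ij}=\tfrac12s_j(x)-\mathbb E[v_i^ks_j(v^k)], \tag{4}$$

and for $i\in B$ the same holds with $y$ in place of $x$.

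Given $h^{k-1}$, the bits of $v^k$ are independent with means $p_i=\frac12+O(R)$. Changing one bit changes $s_j$ by $O(R)$. Therefore $\mathbb E[v_i^ks_j(v^k)]=\frac12\bar s_j+O(R)$, where $\bar s_j=\mathbb Es_j(v^k)$. Summing (4) over $A$ and over $B$ gives

$$\dot\Delta_j=\frac n8(\Phi_j+\delta\Psi_j)+O(1+nR),\qquad\dot\mu_j=\frac n8(\Psi_j+\delta\Phi_j)+O(1+nR), \tag{5}$$

where $\Phi_j=s_j(y)-s_j(x)$ and $\Psi_j=s_j(y)+s_j(x)-2\bar s_j$. Moreover, given $h^{k-1}$,

$$\ell_j(v^k)-\mu_j=\sum_iW_{ij}\big(v_i^k-\tfrac12\big)\quad\text{has mean and variance }O(nR^2). \tag{6}$$

Rows in the same class, $A$ or $B$, stay close. Indeed, condition on $h^{k-1}$ and on all bits of $v^k$ except $i,i'$. Let $\ell^\circ$ be the input to unit $j$ without these two bits. The conditional mean of $(v_i^k-v_{i'}^k)s_j(v^k)$ is

$$p_i(1-p_{i'})\sigma(\ell^\circ+W_{ij})-p_{i'}(1-p_i)\sigma(\ell^\circ+W_{i'j})=O(\|u_i-u_{i'}\|).$$

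The same bound holds for $p_i-p_{i'}$. By (4) and Grönwall's inequality,

$$\|u_i-u_{i'}\|=O(\log n/n)\qquad\text{for }t\le1\text{ and }i,i'\text{ in the same class.} \tag{7}$$

**Stage 1: the code forms.** Fix a hidden unit and drop its index. Let $t_1=(\log n)^2/n$. On $[0,t_1]$, (6) and a second-order Taylor expansion give $\bar s=\sigma(\mu)+O(\log^4n/n)$. Thus $\Psi=\Psi_0+O(\log^4n/n)$, where

$$\Psi_0=\sigma(\mu+\Delta)+\sigma(\mu-\Delta)-2\sigma(\mu).$$

Monotonicity of $\sigma$ gives $|\Psi_0|\le|\Phi|$. Since $\sigma'$ is even and decreasing on $[0,\infty)$, we also have $\mu\Psi_0\le0$. By (5), for almost every $t\le t_1$,

$$\frac{d|\Delta|}{dt}\ge\frac n8(1-\delta)|\Phi|-O(\log^4n),\qquad\frac{d|\mu|}{dt}\le\frac n8\delta|\Phi|+O(\log^4n).$$

Consequently $|\mu|\le2\delta|\Delta|+o(1)\le|\Delta|/4+1$. This implies $|\Phi|=\Omega(\min\{|\Delta|,1\})$.

Since $n|\Delta(0)|\ge n^{1/3}$, the error term is negligible, and $\frac d{dt}|\Delta|=\Omega(n\min\{|\Delta|,1\})$. So $\Delta$ keeps its sign and reaches magnitude $1$ in time $O(\log n/n)$. For some absolute constant $\kappa_1\in(0,1/20]$, the inequalities

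$$|\Delta|\ge\kappa_1nt,\qquad|\mu|\le|\Delta|/2 \tag{8}$$

therefore hold strictly at $t_1$.

We claim that (8) persists on $[t_1,t_0]$, where $R=O(t)$. While it holds, $\ell(x)$ and $\ell(y)$ have opposite signs and magnitude $\Omega(\log^2n)$, so

$$s_j(x)=g_j^x+O(1/n),\qquad s_j(y)=g_j^y+O(1/n). \tag{9}$$

Then (5) gives $\frac d{dt}|\Delta|\ge\frac n8(1-2\delta)-O(1+nt)>n/20$. This preserves the first inequality.

If $\mu=|\Delta|/2$, then (6) and Markov's inequality give $\Pr(\ell(v^k)<\mu/2)=O(n^{-1/2}+t)$. Hence $\bar s\ge0.9$, so $\Psi\le-0.7$ and $\dot\mu<0$. The case $\mu=-|\Delta|/2$ is symmetric. Thus (8) and (9) hold throughout $[t_1,t_0]$.

**Stage 2: the offsets stay small.** Let $u^A,u^B$ be the average rows of the two classes. Put

$$u^+=u^A+u^B,\qquad u^-=\tfrac12(u^B-u^A),$$

with coordinates indexed by $0,\dots,m$. Define

$$r=(\delta+n^{-1/2})^{1/2},\qquad t_2=r^{2/5}.$$

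Our choice of constants ensures $t_1<t_2<t_0$. In this stage $t\in[t_2,t_0]$, so $n^{-1/4}\le r\le t^{5/2}$. Integrating (4) with the help of (9) gives

$$u_0^-=O(t^2),\qquad u_j^-=\chi_jt/4+O(t^2)\quad(j\ge1). \tag{10}$$

For a visible state $v$, let $v_A,v_B$ be its averages on the two classes, and put $v_\pm=v_B\pm v_A$. Define the offsets $\nu_j=\chi_ju_j^+$ for $j\ge1$. By (7) and (10),

$$\chi_j\ell_j(v)=\frac n2\Big(\frac{\nu_jv_+}2+|u_j^-|\,v_-+O(r^2)\Big). \tag{11}$$

Using $\sigma(u)+\sigma(-u)=1$ and $\sigma(u)=\frac12+\frac u4+O(|u|^3)$, we also get

$$\mathbb E[v_+\mid h]=1+O(\|u^+\|+r^2),\qquad\mathbb E[v_-\mid h]=\frac t8\sum_j\chi_jh_j+O(t^2). \tag{12}$$

By Hoeffding's inequality, the values $v_\pm$ of all of $v^1,\dots,v^k$ are within $2r$ of their conditional means, except with probability $ke^{-\Omega(\sqrt n)}=O(1/n)$. On this event each of these states has $v_+\ge1/2$.

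Draw $h^k$ given $v^k$, and let $q_j=\Pr(h_j^k=g_j^y)$. By (12) and conditional independence, $\mathbb E|v^k_+-1|=O(\|u^+\|+r^2)$. So (4) and (9) give

$$\dot u_0^+=O(\|u^+\|+r^2),\qquad\dot\nu_j=\tfrac12-q_j+O(\|u^+\|+r^2). \tag{13}$$

We need two comparisons.

*(i) If $\nu_j\ge r$ and $\nu_l\le-r$, then $q_j\ge q_l-O(1/n)$.*

Consider any $v$ with $v_+\ge1/2$. If $v_-\ge0$, then (11) gives $\chi_j\ell_j(v)=\Omega(nr)$. If $v_-\le0$, it gives $-\chi_l\ell_l(v)=\Omega(nr)$. In either case,

$$\sigma(\chi_j\ell_j(v))\ge\sigma(\chi_l\ell_l(v))-e^{-\Omega(nr)}.$$

Averaging over $v=v^k$ proves (i).

*(ii) If all $\nu_l\ge-r$, then all $q_j\ge\frac12-O(1/n)$. If all $\nu_l\le r$, then all $q_j\le\frac12+O(1/n)$.*

For the first statement, consider the chain started at $y$, which has probability $1/2$. By (9), $h^0=g^y$ except with probability $O(1/n)$. Some $\chi_j$ is positive, so by (12) a state drawn from $g^y$ has $v_-\ge t/10$ on the concentration event. By (11), every unit then satisfies

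$$\chi_l\ell_l(v)\ge\tfrac n2\big(-r+t^2/50-O(r^2)\big)=\Omega(n^{4/5}).$$

A union bound over the $k$ steps gives $h^k=g^y$ except with probability $O(1/n)$. The second statement follows in the same way from the chain started at $x$, because some $\chi_j$ is negative.

Now let $U=\max\{r,\max_j\nu_j\}$ and $V=\max\{r,\max_j(-\nu_j)\}$. At almost every time, the derivative of such a maximum equals that of any function attaining it. We bound $\dot U+\dot V$ using (13).

- If $U>r$ and $V>r$, apply (i) to the maximizing indices.
- If exactly one of them exceeds $r$, apply (ii).
- If neither does, both derivatives vanish.

In every case $\dot U+\dot V\le O(\|u^+\|+r^2)$. Hence $Z=U+V+|u_0^+|$ satisfies $\dot Z\le O(Z)$. Also $Z(t_2)=O(t_2)$, because $R=O(t)$. Grönwall's inequality and (7) give

$$\max_i\|\xi_iu_i(t_0)-u^-(t_0)\|=O(r^{2/5}). \tag{14}$$

**Stage 3: the code persists forever.** Put $z_x=-\tilde g^x$ and $z_y=\tilde g^y$. The decoder loss of Appendix B is $D(\theta)=\sum_iD_1(\xi_iu_i)$, where

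$$D_1(w)=\tfrac12\log(1+e^{-w\cdot z_x})+\tfrac12\log(1+e^{-w\cdot z_y}).$$

Let $w(t)$, $t\ge t_0$, be the gradient descent flow of $D_1$ started at $u^-(t_0)$. By (10), its two margins $w\cdot z_x$ and $w\cdot z_y$ start in $[t_0/5,1]$.

We have $z_x\cdot z_y=-1$ and $2\le\|z_x\|^2,\|z_y\|^2\le m$. So the smaller margin $p$ satisfies $\dot p\ge\sigma(-p)/2$, and the larger one satisfies $\dot p\le m\sigma(-p)/2$. Both margins therefore remain at least $t_0/5$ and equal $\log(2+t)+O(1)$. Since $w$ moves within a translate of the span of $z_x,z_y$,

$$w(t)=\bar w\log(2+t)+O(1),$$

where $\bar w=\alpha_xz_x+\alpha_yz_y$ has both margins equal to $1$. The inverse Gram matrix of $z_x,z_y$ has positive entries, so $\alpha_x,\alpha_y>0$. By the KKT conditions, $\bar\theta$ has rows $\xi_i\bar w$.

For $j\ge1$ we have $\chi_j\bar w_j\in\{\alpha_x,\alpha_y\}$, and $\chi_jw_j(t)$ increases from a value of at least $t_0/5$. Thus there is a constant $\kappa_2>0$ such that both margins and all $\chi_jw_j(t)$ are at least $2\lambda(t)$, where $\lambda(t)=\kappa_2\log(2+t)$. Set

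$$\vartheta=\tfrac12\big(\tfrac12-\sigma(-\lambda(0))\big),\qquad\rho=\lambda(0)\min\{\vartheta/2,\ m^{-1/2}\},$$

and require $\delta_0\le\vartheta/2$. We claim that for all $t\ge t_0$,

$$\max_i\|\xi_iu_i(t)-w(t)\|\le\rho,\qquad\|c(t)\|_\infty\le2. \tag{15}$$

By (14), for small $\delta_0$ and large $n$, both inequalities hold at $t_0$ with their right sides halved.

While (15) holds, each bit drawn from $g^x$ or $g^y$ is wrong with probability at most $\sigma(-\lambda(t))$. By Lemma A.3, fewer than $(\frac12-\vartheta)n$ bits are wrong, except with probability $e^{-\Omega(n\lambda(t))}$. Here we use that $\mathrm{kl}(\frac12-\vartheta\,\|\,\sigma(-\lambda))/\lambda$ is positive and continuous on $[\lambda(0),\infty)$, with a positive limit at infinity.

For any state with so few errors, including the example itself, $\sum_i\xi_iv_i$ has magnitude at least $3\vartheta n/4$. It is positive for $y$ and negative for $x$. Moreover,

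$$\Big|\ell_j(v)-w_j\sum_i\xi_iv_i\Big|\le n\rho+2 .$$

So every hidden input has the sign prescribed by the code and magnitude at least $\vartheta n\lambda(t)/2$. It follows that $\varepsilon(\theta(t))\le(2+t)^{-\Omega(n)}$.

By convexity of $D_1$ and Lemma B.1,

$$\frac d{dt}\|\xi_iu_i-w\|\le2\sqrt{m+1}\,k\varepsilon,\qquad|\dot c_j|\le2k\varepsilon .$$

Since $k\int_0^\infty(2+t)^{-\Omega(n)}dt=o(1)$, neither inequality in (15) can become tight. This proves (15).

**The likelihood along the flow.** We have shown that $u_i(t)=\xi_i\bar w\log(2+t)+O(1)$ and $c(t)=O(1)$ for $t\ge t_0$. The same bounds are immediate for $t\le t_0$. Now

$$\langle\bar\theta,\phi(v,h)\rangle=\Big(\sum_i\xi_iv_i\Big)(\bar w\cdot\tilde h).$$

The second factor has minimum $-1$, attained at $g^x$, and maximum $1$, attained at $g^y$. Hence $M(v)=|\sum_i\xi_iv_i|$. In particular $M(x)=|x|$, and $M^*=|y|$ is attained only at $y$. Thus $\Gamma=\delta n/2$, and (3) proves the first part of the theorem.

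**The stochastic algorithm.** Let $\alpha=\min\{\alpha_x,\alpha_y,1\}$. For $\gamma=0$, the left side of (2) at Hamming distance $d$ is at least $d+\alpha[\,|A|-d\,]_+\ge\alpha|A|$. So the code is $(0,2)$-stable for large $n$.

With $n$ fixed, $\|\theta(T)-\bar\theta\log(2+T)\|$ is bounded in $T$. Choose $T$ so large that Theorem 2.2, with $\tau_0=2+T$, $K=k$ and $\beta=0$, applies to every point within distance $1$ of $\theta(T)$ and has failure probability at most $\zeta/2$.

Let $t^*$ be the first index with $T_{t^*}\ge T$. Up to this index, the iterates and the flow stay in a bounded set on which $F_k$ is Lipschitz. The martingale $\sum_{s<t}\eta_s(G_s-F_k(\theta_s))$ has second moment $O(\eta_*(T+1))$ at $t^*$, with constants now depending on $n$. Doob's inequality and the discrete Grönwall inequality show that $\theta_{t^*}\to\theta(T)$ in probability as $\eta_*\to0$, uniformly over step-size schedules and batch sizes.

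For small $\eta_*$, the iterate $\theta_{t^*}$ is therefore within distance $1$ of $\theta(T)$ with probability at least $1-\zeta/2$. Applying Theorem 2.2 from that iterate proves the second part. ∎
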